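# SHARING ONE CHANGE OF MEASURE IN SEMI-REGENERATIVE IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The semi-regenerative method estimates a Markov chain's expected reward until failure from trajectories between $d$ selected states. We ask how well one change of measure and one stratification can serve all initial states, nonnegative rewards, and choices of additional failure states among the selected ones. The criterion is the importance-sampling term of the relative asymptotic variance, and the sampling scheme may depend on the chain. In the worst case over chains, the best achievable variance is $4d^2+O(d)$ if the initial state maximizes the expected reward, and $(3+2\sqrt2)d^2+O(d)$ if the failure set is fixed. With neither restriction it is of exact order $d^3$, even for mean times to failure from a single initial state.

## 1 INTRODUCTION

A change of measure for rare-event simulation is usually built for one performance measure (Heidelberger 1995). An analyst often wants many, such as the mean time to failure from several initial states and under several definitions of failure. Mixing the individual sampling measures (Owen and Zhou 2000) is safe, but it can multiply the second moment by the number of measures mixed. Glasserman and Juneja (2008) construct measures that are efficient for a whole range of tail probabilities, and Beh and Morio (2026) study optimal densities for several expectations at once.

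The semi-regenerative estimator of Calvin, Glynn, and Nakayama (2001) is well suited to reuse. It fixes a set $A$ of $d$ states, estimates a matrix $M=I-K$ by applying importance sampling to trajectories between visits to $A$, and solves a linear system. Changing the initial state selects another coordinate of the solution. Changing the reward alters the right-hand side. Declaring some states of $A$ to be failed deletes rows and columns. One estimate of $M$ therefore answers exponentially many rare-event questions. Can one change of measure make all the answers accurate?

We measure accuracy by the contribution $V$ of the estimate of $M$ to the relative asymptotic variance of the stratified estimator. The table gives the worst case, over chains, of the best bound on $V$ that a single sampling scheme can achieve.

| Problems that the scheme must serve | Lower bound | Upper bound |
|---|---|---|
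| One problem, known in advance | $(2d-2)^2$ | $(2d-1)^2$ |
| All failure sets and rewards, from a state of maximal expected reward | $(2d-2)^2$ | $(2d-1)^2$ |
| All initial states and rewards, for one failure set | $((1+\sqrt2)d-2)^2$ | $((1+\sqrt2)d-\sqrt2)^2$ |
| All problems ($d$ large, $c>0$ absolute) | $cd^3$ | $2d^3$ |

The upper bounds need neither reversibility nor a lower bound on any transition probability. The lower bounds concern this estimator, and they allow arbitrary, possibly non-Markovian, laws for the trajectories. We also show that the second row has no finite upper bound if one estimates $K$ in place of $M$. Calvin, Glynn, and Nakayama (2001) found empirically that this variant performs worse.

The closest variance bound that we know is due to Cheng and Weare (2024). For a related estimator without importance sampling and with a fixed target set, they prove a bound of order $d^3$ under connectivity and locality assumptions. The third row shows that, with a suitable change of measure, order $d^2$ holds for every chain. The second row builds on the sensitivities of Thiede, Van Koten, and Weare (2015) and on an inequality of Tetali (1999). The main new arguments are those for the last two rows.

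Like zero-variance measures, our schemes are benchmarks defined in terms of unknown quantities. Approximating their second moments within a constant factor costs only that factor, but we give no algorithm for finding such approximations. The budget is counted in trajectories.

Section 2 defines the estimator, and Section 3 collects basic variance bounds. Sections 4, 5, and 6 treat the last three rows of the table in turn.

## 2 MATHEMATICAL FRAMEWORK

Let $X$ be a discrete-time Markov chain on a countable state space $S$, and let $S_0\subset S$ be nonempty.

**Assumption 1.** *$X$ is irreducible and positive recurrent, and $A\subset S\setminus S_0$ has $d$ elements, where $2\le d<\infty$.*

This assumption holds throughout. Let $T=\inf\{j\ge1:X_j\in A\}$, and let $\Gamma$ be the hitting time of $S_0$. The *outcome* of the trajectory $X_0,\ldots,X_T$ is $Y=X_T$ if $T<\Gamma$, and $Y=\partial$ otherwise. Set
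$$K(x,y)=P_x(Y=y),\qquad x\in A,\ y\in A\cup\{\partial\}.$$
An *arc* is a pair $(x,y)$ with $y\neq x$ and $K(x,y)>0$. There are at most $d^2$ arcs.

Let $W$ be the chain on $A\cup\{\partial\}$ that follows $K$ from $A$ and jumps from $\partial$ to a uniform state of $A$. It is irreducible. Conversely, every $K$ under which $\partial$ is accessible from all states arises by taking $X=W$ and $S_0=\{\partial\}$. All our examples have this form.

A *problem* $\theta=(w,f,D)$ consists of an initial state $w\in A$, a reward function $f\ge0$, and a set $D\subset A\setminus\{w\}$ of additional failure states. Let $\eta(x)$ be the expected reward collected from $x$ before hitting $S_0\cup D$, and let
$$b(x)=E_x\Big[\sum_{j<T\wedge\Gamma}f(X_j)\Big].$$
We require that $b$ be finite and that $\eta(w)>0$. On $U=A\setminus D$,
$$\eta=Jb,\qquad J=(I-K_U)^{-1},$$
where $K_U$ is the restriction of $K$ to $U\times U$. We set $\eta$ and $J$ to zero outside $U$. For $y\in U$, the probability that $W$, started at $x$, visits $y$ before leaving $U$ is $F(x,y)=J(x,y)/J(y,y)$. Since rewards are nonnegative,
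$$\eta(x)\ge F(x,y)\eta(y).\tag{1}$$

A *design* $\Pi$ specifies, for each $x\in A$, a fraction $q_x>0$ and a law $P_x^*$ for the trajectory from $x$. The fractions sum to one. On $\{Y\ne x\}$, the measure $P_x$ must be absolutely continuous with respect to $P_x^*$, with likelihood ratio $L$.

Generate $\lfloor q_xn\rfloor$ independent trajectories under each $P_x^*$. Estimate $M(x,x)$ by the average of $L\,I(Y\ne x)$, and $M(x,y)$, for $y\ne x$, by the average of $-L\,I(Y=y)$. To estimate $\eta$, restrict this matrix to $U$ and apply its inverse to an independent estimate of $b$.

Under second-moment conditions, Theorem 8 of Calvin, Glynn, and Nakayama (2001) gives a central limit theorem for this estimator. Its variance constant is a sum of two terms. The term due to estimating $b$ does not involve $\Pi$. The other term, divided by $\eta(w)^2$, can be written as
$$V(\Pi,\theta)=\sum_{x\in U}\frac{J(w,x)^2}{q_x\,\eta(w)^2}\,\mathrm{Var}_x^*\big[L\,(\eta(Y)-\eta(x))\big].\tag{2}$$
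This is the quantity we study. It may be infinite.

## 3 BASIC VARIANCE BOUNDS

For a problem $\theta$ and an arc $(x,y)$, define
$$e(x,y)=\frac{J(w,x)K(x,y)(\eta(y)-\eta(x))}{\eta(w)},\qquad \beta(x)=\frac{J(w,x)b(x)}{\eta(w)}.$$
The equation $\eta=b+K_U\eta$ gives
$$\sum_y e(x,y)=-\beta(x),\qquad \sum_x\beta(x)=1.\tag{3}$$

Given positive weights $a(x,y)$ on the arcs, with total $|a|$, define a design $\Pi_a$ as follows. Set $q_x=\sum_y a(x,y)/|a|$. From $x$, choose $y$ with probability proportional to $a(x,y)$, and draw the trajectory from $P_x(\cdot\mid Y=y)$.

**Proposition 1.** *For every problem,*
$$V(\Pi_a,\theta)\le |a|\sum_{(x,y)}\frac{e(x,y)^2}{a(x,y)}.\tag{4}$$
*For every design $\Pi$ and problems $\theta_1,\ldots,\theta_r$,*
$$\max_i V(\Pi,\theta_i)\ge\Bigg(\sum_{(x,y)}\Big[\frac1r\sum_{i=1}^r\big((|e_i(x,y)|-\beta_i(x))^+\big)^2\Big]^{1/2}\Bigg)^2.\tag{5}$$

*Proof.* Under $\Pi_a$,
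$$q_x^{-1}E_x^*[L^2;\,Y=y]=K(x,y)^2\,|a|/a(x,y).\tag{6}$$
Bounding each variance in (2) by a second moment gives (4).

For a general design, let $p^*(x,y)=P_x^*(Y=y)$. The variable $Z=J(w,x)L(\eta(Y)-\eta(x))/\eta(w)$ has mean $-\beta(x)$. Its conditional mean given $Y=y$ is $e(x,y)/p^*(x,y)$. Hence
$$\mathrm{Var}_x^*[Z]\ge\sum_y\frac{(e(x,y)+p^*(x,y)\beta(x))^2}{p^*(x,y)}\ge\sum_y\frac{((|e(x,y)|-\beta(x))^+)^2}{p^*(x,y)},$$
where the sums run over arcs. Divide by $q_x$, sum over $x$, and average over the problems. Since $\sum_{(x,y)}q_xp^*(x,y)\le1$, the Cauchy–Schwarz inequality gives (5). ∎

If the left side of (6) for some other design is at most $C$ times the right side on every arc, that design satisfies (4) with an extra factor $C$. In particular, mixing a little of $P_x$ into $P_x^*$ gives absolute continuity on all trajectories at arbitrarily small cost.

For $x\in U$, define $\phi(x,y)=J(x,x)K(x,y)(1-F(y,x))$.

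**Proposition 2.** *For $x\in U$, we have $\sum_y\phi(x,y)=1$ and $e(x,y)\ge-\phi(x,y)$. Moreover, $|e(x,y)|\le1$ on every arc, and $\sum_{(x,y)}|e(x,y)|\le2d-1$.*

*Proof.* The sum $\sum_yK(x,y)(1-F(y,x))$ is the probability of leaving $U$ before returning to $x$, which equals $1/J(x,x)$. Two applications of (1) give
$$-e(x,y)\le\phi(x,y)\,\frac{F(w,x)\eta(x)}{\eta(w)}\le\phi(x,y).$$
Thus the negative entries in each row of $e$ have total absolute value at most one. The remaining claims follow from (3). ∎

Taking $a=|e|+\delta$ in (4) and letting $\delta\downarrow0$ shows that, for a single problem,
$$\inf_\Pi V(\Pi,\theta)\le(2d-1)^2.\tag{7}$$

To bound total weights, we use a form of the trace inequality of Fiedler et al. (1985). We include a proof.

**Proposition 3.** *Let $K_0$ be a substochastic $k\times k$ matrix with spectral radius less than one, and let $G=(I-K_0)^{-1}$. If $\mu>0$ is a row vector with $\alpha=\mu(I-K_0)\ge0$, then*
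$$\sum_{x,y}\frac{\mu(x)K_0(x,y)}{\mu(y)}\,[G(y,y)-G(x,y)]+\sum_y\frac{\alpha(y)G(y,y)}{\mu(y)}\le k.$$

*Proof.* Let $B=\mathrm{diag}(\mu)(I-K_0)$. Its column sums are $\alpha$, and $B^{-1}(x,y)=G(x,y)/\mu(y)$. The left side therefore equals
$$\sum_{x,y}B(x,y)B^{-1}(x,y)=\mathrm{tr}(B^{-1}B^{\mathsf T}).$$
The matrix $B+B^{\mathsf T}$ is diagonally dominant with nonnegative diagonal, so $B_\delta=B+\delta I$ has a positive definite symmetric part for $\delta>0$. Suppose that $B_\delta^{\mathsf T}u=zB_\delta u$ for a complex vector $u\ne0$. Then $\overline{u^*B_\delta u}=z\,u^*B_\delta u$ and $u^*B_\delta u\ne0$, so $|z|=1$. Hence $\mathrm{tr}(B_\delta^{-1}B_\delta^{\mathsf T})\le k$. Let $\delta\downarrow0$. ∎

## 4 FAVORABLE INITIAL STATES

### 4.1 The Commute-Time Design

Define $\kappa(\theta)=\max_{x\in A}\eta(x)/\eta(w)$. For example, $\kappa=1$ for the mean time to failure of a new system whose life cannot be prolonged by damage.

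Let $p(x,y)$ be the probability that $W$, started at $x$, reaches $y$ before returning to $x$. Set
$$\ell(x,y)=K(x,y)/p(x,y).$$
These weights do not depend on $\theta$. Thiede, Van Koten, and Weare (2015) identified $1/p(x,y)$ as the sensitivity of a stationary distribution to the $(x,y)$ entry. For reversible chains, $\ell$ reduces to the effective-resistance weights of Spielman and Srivastava (2011).

**Theorem 4.** *For every chain and every problem,*
$$V(\Pi_\ell,\theta)\le\kappa(\theta)(2d-1)^2.$$
*For each $0<\epsilon<1$, there are a chain and a single problem with $\kappa=1$ for which every design has $V\ge(1-\epsilon)^2(2d-2)^2$.*

*Proof.* Fix an arc $(x,y)$ with $x\in U$. An excursion of $W$ from $x$ leaves $U$ with probability $\alpha=1/J(x,x)$ and visits $y$ with probability $p=p(x,y)$.

An excursion leaves $U$ if it reaches $y$ and is outside $U$ at that time or later. Hence $p(1-F(y,x))\le\alpha$. If $y\in U$, summing over the first excursion that leaves $U$ gives
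$$1-F(x,y)\le\sum_{i\ge0}(1-p)^i\alpha=\alpha/p.$$
These two bounds and (1) imply $|\eta(y)-\eta(x)|\le(\alpha/p)\max_A\eta$. Since $J(w,x)\le1/\alpha$, we obtain
$$|e(x,y)|\le\kappa(\theta)\,\ell(x,y).\tag{8}$$

Let $R$ and $\nu$ be the transition matrix and stationary distribution of $W$, and let $\tau_y=\inf\{j\ge0:W_j=y\}$. For $x\ne y$, Corollary 2.8 of Aldous and Fill (2002) states that
$$1/p(x,y)=\nu(x)(E_x\tau_y+E_y\tau_x).$$
The mean return-time formula gives
$$\sum_{x,y}\nu(x)R(x,y)E_y\tau_x=\sum_x(1-\nu(x))=d.$$
Tetali's (1999) inequality gives
$$\sum_{x,y}\nu(x)R(x,y)E_x\tau_y\le d.$$
This also follows from Proposition 3 with $K_0=(1-\delta)R$ and $\mu=\nu$. Indeed, $\delta G(y,y)\to\nu(y)$ and $G(y,y)-G(x,y)\to\nu(y)E_x\tau_y$ as $\delta\downarrow0$.

Consequently $\sum_{x\ne y}R(x,y)/p(x,y)\le2d$. The terms with $x=\partial$ total at least one, so $|\ell|\le2d-1$. Now (4), (8), and Proposition 2 give the upper bound.

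For the lower bound, let $A=\{1,\ldots,d\}$, write $d+1$ for $\partial$, and set $K(x,x+1)=\epsilon$ and $K(x,1)=1-\epsilon$. Take $w=1$, $D=\emptyset$, and $f$ the indicator of state 1. Then $\eta(1)=\epsilon^{-d}$, and for $2\le x\le d$,
$$\eta(x)=(1-\epsilon^{d+1-x})\eta(1),\qquad J(1,x)=\epsilon^{x-1}\eta(1).$$
For these states, $\beta(x)=0$ and $e(x,1)=-e(x,x+1)=1-\epsilon$. Apply (5) with $r=1$. ∎

### 4.2 Estimating $K$ in Place of $M$

One could instead estimate every $K(x,y)$, including the diagonal, by averaging $L\,I(Y=y)$. Absolute continuity is then required on $\{Y\ne\partial\}$. By the delta method, the resulting variance $V'$ is given by (2) with $L\eta(Y)$ in place of $L(\eta(Y)-\eta(x))$.

**Proposition 5.** *For $0<\epsilon<1/2$, there are a chain with $d=2$ and two problems with $\kappa=1$ such that every design has $V'\ge(1-2\epsilon)/(6\epsilon)$ for at least one of them.*

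*Proof.* Let $K(1,1)=1-2\epsilon$, $K(1,2)=K(1,\partial)=\epsilon$, and $K(2,1)=1$. Take $w=1$, $f$ the indicator of state 1, and either $D=\emptyset$ or $D=\{2\}$. Let $v$ be the larger of the two values of $V'$, which we may assume finite. Under $P_1^*$, put $Z_y=L\,I(Y=y)$.

The two problems give $\mathrm{Var}[Z_1+Z_2]\le\epsilon^2v$ and $\mathrm{Var}[Z_1]\le4\epsilon^2v$. Hence $\mathrm{Var}[Z_2]\le9\epsilon^2v$. Since $Z_1Z_2=0$,
$$(1-2\epsilon)\epsilon=|\mathrm{Cov}(Z_1,Z_2)|\le6\epsilon^2v.\qquad∎$$

For the estimator based on $M$, Theorem 4 gives $V\le9$ on both problems.

## 5 A FIXED FAILURE SET

The factor $\kappa$ is large when the reward itself is rarely reached from $w$. We now remove this factor for a fixed failure set. Absorbing that set into $S_0$, we take $D=\emptyset$. Then $J$, $F$, and $\phi$ do not depend on the problem.

Let $J^x(y,u)$ be the expected number of visits to $u$ that $W$ makes from $y$ before hitting $\{x,\partial\}$. For $u\in A$ and an arc $(x,y)$ with $y\in A$, define
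$$\lambda_u(x,y)=\frac{J(x,x)K(x,y)J^x(y,u)}{J(x,u)}\qquad\text{if }u\ne x\text{ and }J(x,u)>0,$$
$$\lambda'_u(x,y)=\frac{J(u,x)K(x,y)\,[J(y,y)-J(x,y)]}{J(u,y)}\qquad\text{if }J(u,x)>0.$$
Set each to zero in all other cases. These weights play the roles of the shortest-path trees into and out of $u$ that are used in constructing distance preservers (see Coppersmith and Elkin 2006). Put
$$\Lambda=\sum_{u\in A}(\lambda_u+\lambda'_u).$$

**Proposition 6.** *We have $|\Lambda|\le2d(d-1)$. For every problem with $D=\emptyset$,*
$$\sum_{(x,y):\,e(x,y)>0}\frac{e(x,y)^2}{\Lambda(x,y)}\le\frac{d-1}{d}.$$

*Proof.* Decomposing a path from $x$ to $u\ne x$ at its last visit to $x$ shows that $\sum_y\lambda_u(x,y)=1$ when $J(x,u)>0$. Thus $|\lambda_u|\le d-1$.

Next, apply Proposition 3 to the restriction of $K$ to $\{x:J(u,x)>0\}$, with $\mu=J(u,\cdot)$. Here $G$ is the restriction of $J$, and $\alpha$ is the indicator of $u$. The second sum in that proposition equals one, so $|\lambda'_u|\le d-1$. This proves the first claim.

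Give each finite path $(x_0,\ldots,x_k)$ in $A$ the weight
$$K(x_0,x_1)\cdots K(x_{k-1},x_k)\,b(x_k).$$
The paths starting at $x$ have total weight $\eta(x)$. Let $\mathbb P$ be the normalized measure on paths starting at $w$. Let $N$ be the number of distinct states on the path, and let $C_{xy}$ be the event that the path visits $x$ and that its last visit is followed by $y$. Exactly $N-1$ of these events occur.

Fix an arc with $e(x,y)>0$. The paths from $y$ that avoid $x$ have total weight
$$\eta^x(y)=\eta(y)-F(y,x)\eta(x)\ge\eta(y)-\eta(x)>0.$$
Since $\mathbb P(C_{xy})=J(w,x)K(x,y)\eta^x(y)/\eta(w)$, we have
$$e(x,y)=\vartheta\,\mathbb P(C_{xy}),\qquad\text{where }\vartheta=\frac{\eta(y)-\eta(x)}{\eta^x(y)}\le1.$$
We claim that, for every $u\in A$,
$$\vartheta\,\mathbb P(C_{xy},\ u\text{ is visited})\le\lambda_u(x,y)+\lambda'_u(x,y).\tag{9}$$
We cover the event by two cases, and we may ignore a case that has probability zero.

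First, suppose that $u$ is visited after the last visit to $x$. Cut the path at its last visits to $x$ and to $u$. Such paths have total weight at most
$$J(w,x)K(x,y)J^x(y,u)\,\eta(u)/J(u,u).$$
By (1), $\eta(w)\ge F(w,x)F(x,u)\eta(u)$. So this case has probability at most $\lambda_u(x,y)$.

Second, suppose that $u$ is visited at or before the last visit to $x$. Cut the path at its first visit to $u$ and its last visit to $x$. Such paths have total weight
$$F(w,u)J(u,x)K(x,y)\eta^x(y).$$
By (1),
$$\eta(w)\ge F(w,u)F(u,y)\eta(y),\qquad \vartheta\eta^x(y)\le(1-F(x,y))\eta(y).$$
So $\vartheta$ times the probability of this case is at most $\lambda'_u(x,y)$. This proves (9).

Summing (9) over $u$ gives $\vartheta\,\mathbb E[N;C_{xy}]\le\Lambda(x,y)$. By the Cauchy–Schwarz inequality,
$$e(x,y)^2\le\vartheta^2\,\mathbb E[N;C_{xy}]\,\mathbb E[N^{-1};C_{xy}]\le\Lambda(x,y)\,\mathbb E[N^{-1};C_{xy}].$$
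The sum in the proposition is therefore at most $\mathbb E[(N-1)/N]\le(d-1)/d$. ∎

**Theorem 7.** *Let $a=\phi+\Lambda/(\sqrt2\,d)$. For every chain and every problem with $D=\emptyset$,*
$$V(\Pi_a,\theta)\le\big((1+\sqrt2)d-\sqrt2\big)^2.$$
*For each $\delta>0$, there are a chain and two problems with $D=\emptyset$ such that every design has $V\ge((1+\sqrt2)d-2)^2-\delta$ for at least one of them.*

*Proof.* The weights are positive on all arcs, because $\phi(x,\partial)>0$ on arcs into $\partial$ and $\lambda_y(x,y)>0$ on the others. Propositions 2 and 6 give $|a|\le d+\sqrt2(d-1)$ and
$$\sum\frac{e^2}{a}\le\sum_{e<0}\frac{e^2}{\phi}+\sqrt2\,d\sum_{e>0}\frac{e^2}{\Lambda}\le d+\sqrt2(d-1).$$
The upper bound follows from (4).

For the lower bound, let $A=\{1,\ldots,d\}$. Set $K(x,y)=\epsilon$ when $|x-y|=1$, and send the remaining probability to $\partial$. The first problem has $w=1$ and $f$ the indicator of state $d$. The second is its mirror image.

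As $\epsilon\downarrow0$, the first problem has $J(1,x)\sim\epsilon^{x-1}$ and $\eta(x)\sim\epsilon^{d-x}$. Thus, for $x<d$, we have $\beta(x)=0$, $e(x,x+1)\to1$, and $e(x,\partial)\to-1$.

Apply (5) with $r=2$. In the limit, the $d-2$ arcs from interior states to $\partial$ contribute one each. The other $2d$ arcs contribute at least $1/\sqrt2$ each. These contributions total $(1+\sqrt2)d-2$. ∎

## 6 ARBITRARY FAILURE SETS

Theorems 4 and 7 suggest that one design might achieve order $d^2$ for all problems. To refute this, we construct order $d$ problems, each of which depends on its own set of order $d$ arcs.

### 6.1 A Family of Paths

A *shortcut* of a directed path is an arc from one of its vertices to a later, nonconsecutive vertex.

**Proposition 8.** *There is an absolute constant $C$ with the following property. For every $m=2^k$, $k\ge1$, there is a directed graph with at most $Cm^3$ vertices and nonnegative integer heights on its arcs. It contains $m^3$ simple paths from a vertex $w$ to a sink $\ast$ such that:*

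*(a) each path has at least $m^3$ arcs that lie on none of the other paths;*

*(b) every shortcut of a path is higher than every arc of that path.*

The heights cannot be avoided by making the paths induced. By Ruzsa and Szemerédi (1978), $O(n)$ induced matchings in an $n$-vertex graph cover only $o(n^2)$ edges.

We use a quadratic height function, following the use of convexity in Behrend (1946) and Coppersmith and Elkin (2006). Each path repeats a displacement $v$, which must be undone between repetitions. Undoing it exactly each time with a standard binary shifting network would take order $m^3\log m$ vertices. We instead make coarse corrections often and fine corrections rarely, and the quadratic term absorbs the errors.

*Proof.* Let
$$\mathcal V=\{(s,t)\in\mathbb Z^2:0\le s<m,\ 0\le t<m^2\},\qquad H(s,t)=t+2s^2.$$
For $1\le j\le k+1$, let $\sigma_j=\max(1,m4^{-j})$ and $\mathcal L_j=\sigma_j\mathbb Z\times\sigma_j^2\mathbb Z$. These lattices increase with $j$, and $\mathcal L_{k+1}=\mathbb Z^2$.

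*Step 1: a sequence of points for each $v=(s,t)\in\mathcal V$.* Set $u_{k+1}=(0,1)$. For $j=k,\ldots,1$, choose $u_j=(\xi_j,\zeta_j)$ congruent to $2^{j-1}v$ modulo $\mathcal L_j$, with
$$\sigma_j\le\xi_j-\sum_{l=j+1}^k\xi_l<2\sigma_j,\qquad 0\le\rho_j:=\zeta_j+4s\xi_j<\sigma_j^2.\tag{10}$$
This is possible because each interval contains a full set of residues.

Let $\Sigma_j=\sum_{l=j}^k\xi_l$. Then $\Sigma_j\le2\Sigma_{j+1}+2\sigma_j$, so
$$\Sigma_j\le2\sum_{l=j}^k2^{l-j}(m4^{-l}+1)\le6m2^{-j}.\tag{11}$$
If $\sigma_l=1$, then $\rho_l=0$. Otherwise $\sigma_l=4^{j-l}\sigma_j$ for all $j\le l$. Hence
$$\sum_{l=j}^k\rho_l\le\tfrac{16}{15}\sigma_j^2,\qquad \sum_{l=1}^k|\zeta_l|\le\tfrac{16}{15}\sigma_1^2+4m\Sigma_1\le13m^2.\tag{12}$$

Write each integer $0\le i<m^3$ as $i=\sum_{j=1}^{k+1}i_j2^{j-1}$, where $i_1,\ldots,i_k\in\{0,1\}$ and $0\le i_{k+1}<m^2$. Define $z_i=\sum_j i_ju_j$. We claim that
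$$H(v+z_{i'}-z_i)>H(v)\qquad\text{whenever }i<i'.\tag{13}$$
Write $z_{i'}-z_i=(\xi,\zeta)$. The difference between the two sides is
$$\zeta+4s\xi+2\xi^2=(i'_{k+1}-i_{k+1})+\sum_{l=1}^k(i'_l-i_l)\rho_l+2\xi^2.$$
The first term on the right is nonnegative. If the first $k$ digits agree, that term is positive and the others vanish. Otherwise, let $j$ be the least index at which the digits differ. Then $|\xi|\ge\sigma_j$ by (10), so (12) shows that the difference is at least $(2-\frac{16}{15})\sigma_j^2>0$. This proves (13). In particular, the $z_i$ are distinct.

*Step 2: corrections.* Set $c_1=u_1-v$, and $c_l=u_l-2u_{l-1}$ for $2\le l\le k+1$. The congruences and the nesting of the lattices give $c_l\in\mathcal L_l$.

For $i<m^3-1$, let $j(i)$ be the least $j\le k$ with $i_j=0$, or $k+1$ if there is none. For $1\le l\le j(i)$,
$$z_i+v+c_1+\cdots+c_l=u_l+\sum_{r\ge l}i_ru_r.\tag{14}$$
When $l=j(i)$, this point is $z_{i+1}$.

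Define the decreasing boxes
$$\mathcal B_l=\big([0,32m2^{-l})\times[-32m^2,32m^2)\big)\cap\mathbb Z^2.$$
By (11) and (12), both $z_i$ and $z_i+v$ lie in $\mathcal B_1$. The point (14) has first coordinate in $[0,12m2^{-l}]$ and second coordinate of absolute value at most $27m^2$. It therefore lies in $\mathcal B_{l+1}\subset\mathcal B_l$.

For $l\le k+1$, regard $\mathcal B_l$ as a group under addition modulo its side lengths, which are powers of two. By binary expansion, every element of the image of $\mathcal L_l$ is a subset sum of fixed elements $g_{l,1},\ldots,g_{l,r_l}$, where
$$r_l=\log_2\frac{32m2^{-l}}{\sigma_l}+\log_2\frac{64m^2}{\sigma_l^2}\le5l+11.$$

*Step 3: the graph.* The graph does not depend on $v$. It has a sink $\ast$, vertices $[z]$ for $z\in\mathcal B_1$, and vertices $(z,l,h)$ for $1\le l\le k+1$, $z\in\mathcal B_l$, and $0\le h\le r_l$. We call the vertices $(\cdot,l,\cdot)$ *switch $l$*. Whenever both endpoints exist, join

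- $(z,l,h-1)$ to $(z,l,h)$ and to $(z+g_{l,h},l,h)$, with addition in the group $\mathcal B_l$;
- $(z,l,r_l)$ to $[z]$ and to $(z,l+1,0)$;
- $(z,1,0)$ to $\ast$.

Subdivide each of these connections with its own new midpoint, and give both halves height zero. Finally, whenever $v\in\mathcal V$ and $z,z+v\in\mathcal B_1$, with addition in $\mathbb Z^2$, add a *long arc* of height $H(v)$ from $[z]$ to $(z+v,1,0)$.

Since $|\mathcal B_l|=2^{11-l}m^3$ and $r_l\le5l+11$, the graph has $O(m^3)$ vertices.

*Step 4: the paths.* The path $\gamma_v$ starts at $w=[(0,0)]=[z_0]$. From $[z_i]$, it takes the long arc with displacement $v$. If $i=m^3-1$, it then goes to $\ast$. Otherwise it crosses switches $1,\ldots,j(i)$, always using the same subset-sum representation of $c_l$ in switch $l$. The point (14) lies in $\mathcal B_l$, so it is exactly the output of switch $l$. The path can therefore proceed to $[z_{i+1}]$.

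Different passages through a switch enter at distinct points and undergo the same translations, so they never meet. Thus $\gamma_v$ is simple. Its $m^3$ long arcs all have displacement $v$, which proves (a).

A midpoint lies on $\gamma_v$ only if both of its arcs do, so every shortcut is a long arc. It must lead from some $[z_i]$ to $(z_{i'}+v,1,0)$ with $i'>i$. By (13), its height exceeds $H(v)$. This proves (b). ∎

### 6.2 The Cubic Bound

**Theorem 9.** *For every chain, the design with equal weights on all arcs has $V\le2d^3$ for every problem. Conversely, there is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$. There are a chain, a state $w$, and a family $\mathcal D$ of at most $d$ failure sets such that, with $f\equiv1$,*
$$\max_{D\in\mathcal D}V(\Pi,(w,f,D))\ge cd^3\qquad\text{for every design }\Pi.$$

*Proof.* For $a\equiv1$, we have $|a|\le d^2$, and Proposition 2 gives $\sum e^2\le2d-1$. The upper bound follows from (4).

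For the lower bound, take the graph of Proposition 8 with the largest $m$ satisfying $Cm^3\le d$. Then $m^3>d/(8C)$. Add isolated vertices to obtain a set $A$ of size $d$.

Give an arc of height $h$ the *cost* $d^h$ and the transition probability $\epsilon^{d^h}$, where $\epsilon<1/d$. Choose an integer $N$ greater than the total cost of every $\gamma_v$, and set $K(\ast,\ast)=1-\epsilon^N$. Send all remaining probability to $\partial$. For $v\in\mathcal V$, let $D_v$ consist of the vertices outside $\gamma_v$.

Fix $v$ and take $D=D_v$. For $x$ at or before $y$ on $\gamma_v$, let $\chi(x,y)$ be the cost of the segment between them. The path has fewer than $d$ arcs, so by property (b) any shortcut costs more than the whole path. Any other walk from $x$ to $y$ among the vertices of $\gamma_v$ either uses a shortcut or uses all arcs of the segment and at least one further step. The segment is therefore the unique cheapest such walk.

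Let $\epsilon\downarrow0$. Summing over walks gives convergent power series in $\epsilon$, whose leading terms are
$$J(w,x)\sim\epsilon^{\chi(w,x)}\quad(x\ne\ast),\qquad F(x,\ast)\sim\epsilon^{\chi(x,\ast)}.$$
The expected time spent outside $\ast$ before failure remains bounded. Hence
$$\eta(x)=F(x,\ast)\epsilon^{-N}+O(1)\sim\epsilon^{\chi(x,\ast)-N}.$$
It follows that $e(x,y)\to1$ and $\beta(x)\to0$ on every arc $(x,y)$ of $\gamma_v$.

Apply (5) to these $m^3$ problems. By property (a), at least $m^6$ distinct arcs each contribute at least $m^{-3/2}$ in the limit. For small enough $\epsilon$, every design therefore satisfies
$$\max_vV(\Pi,(w,f,D_v))\ge\tfrac12\big(m^6m^{-3/2}\big)^2=\tfrac12m^9\ge\tfrac12\Big(\frac{d}{8C}\Big)^3.\qquad∎$$

By (7), each of these problems alone admits a design with variance $O(d^2)$. Dividing the budget equally among separate simulations thus gives variance $O(d^3)$ for each. On this chain, sharing trajectories saves at most a constant factor.

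## REFERENCES

Aldous, D. and J. A. Fill. 2002. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

Beh, J. and J. Morio. 2026. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831.

Behrend, F. A. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32: 331–332.

Calvin, J. M., P. W. Glynn and M. K. Nakayama. 2001. Importance sampling using the semi-regenerative method. In *Proceedings of the 2001 Winter Simulation Conference*, 441–450.

Cheng, X. and J. Weare. 2024. The surprising efficiency of temporal difference learning for rare event prediction. In *Advances in Neural Information Processing Systems* 37.

Coppersmith, D. and M. Elkin. 2006. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics* 20: 463–501.

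Fiedler, M., C. R. Johnson, T. L. Markham and M. Neumann. 1985. A trace inequality for M-matrices and the symmetrizability of a real matrix by a positive diagonal matrix. *Linear Algebra and its Applications* 71: 81–94.

Glasserman, P. and S. Juneja. 2008. Uniformly efficient importance sampling for the tail distribution of sums of random variables. *Mathematics of Operations Research* 33: 36–50.

Heidelberger, P. 1995. Fast simulation of rare events in queueing and reliability models. *ACM Transactions on Modeling and Computer Simulation* 5: 43–85.

Owen, A. and Y. Zhou. 2000. Safe and effective importance sampling. *Journal of the American Statistical Association* 95: 135–143.

Ruzsa, I. Z. and E. Szemerédi. 1978. Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai* 18: 939–945.

Spielman, D. A. and N. Srivastava. 2011. Graph sparsification by effective resistances. *SIAM Journal on Computing* 40: 1913–1926.

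Tetali, P. 1999. Design of on-line algorithms using hitting times. *SIAM Journal on Computing* 28: 1232–1246.

Thiede, E., B. Van Koten and J. Weare. 2015. Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications* 36: 917–941.
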